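\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}

\renewcommand\geq{\geqslant}
\renewcommand\leq{\leqslant}
\newcommand\Z{\mathbb Z}
\newcommand\TP{\mathbf{TP}}
\newcommand\cost{\mathit{cost}}
\newcommand\val{\mathit{val}}
\newcommand\target{\mathtt t}
\newcommand\qin{q_{\mathrm{in}}}
\newcommand\qf{q_{\mathrm{f}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Nash Equilibria in Turn-Based Min-Cost Reachability Games\\ with Negative Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Min-cost reachability games model agents who must complete a task
  while spending or earning a resource such as energy. For turn-based
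  games on finite graphs with integer weights and a common target,
  Brihaye, Dhar, Geeraerts, Haddad and Monmege proved that a pure Nash
  equilibrium exists if every cycle is non-negative for \emph{every}
  player. We show that it is enough that each cycle from which some
  players can force the target be non-negative for \emph{one} of them,
  and we give a version of this result for individual targets. We then
  drop all hypotheses on the signs of the cycles: every finite
  turn-based game has a Nash equilibrium in which at most one player
  randomises. Expected costs may then equal $-\infty$, and in some
  games this cannot be avoided. Finally, for the turn-based games in
  which each player can force his target from every vertex, we
  characterise the existence of a pure equilibrium by coverability in
  a vector addition system. Deciding it is EXPSPACE-complete, and
  PSPACE-complete for any fixed number $N\geq 2$ of players with
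  weights in binary.
\end{abstract}

\section{Introduction}

When a system consists of several components with goals of their own,
the synthesis of controllers is no longer a contest between one
controller and a hostile environment. The components become the players
of a game on a graph, and the object to be synthesised is a \emph{Nash
  equilibrium}: a choice of strategies that no player can profitably
abandon on his own. The first question about a class of such games is
therefore whether equilibria exist.
\medskip

We study this question for turn-based \emph{min-cost reachability
  games}. Each player wants to reach a target and to minimise the sum
of his weights on the way. Weights may be negative, since a resource
can be earned as well as spent. Brihaye, Dhar, Geeraerts, Haddad and
Monmege~\cite{BDGHM16} used these games to model a smart grid. They
showed that pure equilibria need not exist, and proved that they do
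exist if the partial sums of every player are bounded from below. On a
finite graph, this hypothesis says that no cycle is negative for any
player.

The other existence theorems that we know of for these games also rest
on a lower bound. Non-negative weights are treated by Brihaye, De Pril
and Schewe~\cite{BPS13}, and by Main~\cite{Main24}, who allows infinite
graphs and bounds the memory. Boros, Elbassioni, Gurvich and
Vyalyi~\cite{BEGV24} obtain memoryless equilibria for two players with
positive weights. The general theorem of Le Roux and Pauly~\cite{LP14}
on $\varepsilon$-equilibria for Borel costs assumes that these costs
are bounded from below. For arbitrary integer weights, two-player
zero-sum games are solved in~\cite{BGHM17}, and non-cooperative
rational synthesis is shown to be undecidable in~\cite{BGR24}.
\medskip

We first show that only negative cycles of a special kind can prevent
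equilibria. Suppose that the target is common to all players, as
in~\cite{BDGHM16}. If there is no pure equilibrium, then there is a
cycle from which some players can force the target, and which is
negative for \emph{all of these players at once}
(Theorem~\ref{thm:pure}). For instance, if one player can force the
target from every vertex, then the lower bound of~\cite{BDGHM16} is
needed for this player alone, whatever the weights of the others. The
theorem also covers individual targets. Each cycle that it excludes
occurs, with the same owners and weights, in a game without pure
equilibria.

We then allow arbitrary integer weights, and prove that there is always
an equilibrium in which at most one player randomises
(Theorem~\ref{thm:mixed}). If he does, he draws a single integer, and
each player either has expected cost $-\infty$ or plays a best response
for every value of the draw. In some games, every equilibrium gives
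expected cost $-\infty$ to a player.

Finally, we look for a necessary and sufficient condition for pure
equilibria. When each player can force his target from every vertex, the
equilibrium outcomes of an $N$-player game, read backwards, are the
runs of a vector addition system with $N$ counters. Conversely, for
$N\geq2$, such games can simulate every system with $N$ counters. Hence
existence is EXPSPACE-complete for these games
(Theorem~\ref{thm:decide}), and no criterion that can be checked in
polynomial space is exact.
\medskip

Three earlier ideas are used. Letting each player follow a strategy
computed against the coalition of the others, under threat of
punishment, is the method of~\cite{BPS13}. The memoryless strategies
that close only negative cycles, and the switch from such a strategy to
an attractor strategy, come from the zero-sum study~\cite{BGHM17}.
Repeating a cycle a random number of times with infinite mean is
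suggested in~\cite{BDGHM16} for a one-player example.

\section{Theoretical background}

Let $\{1,\ldots,N\}$ be the set of players. A \emph{turn-based min-cost
  reachability game}, or \emph{game} for short, is a tuple
$G=\langle V,(V_i)_{i\leq N},E,(F_i)_{i\leq N},(\omega_i)_{i\leq N}\rangle$.
Here $(V,E)$ is a finite directed graph in which every vertex has a
successor, and $V$ is the disjoint union of the sets $V_i$ of vertices
\emph{owned} by each player. Player~$i$ has a \emph{target}
$F_i\subseteq V$ and a weight function $\omega_i\colon E\to\Z$. The
games of~\cite{BDGHM16} have a \emph{common target}, i.e.\ all $F_i$
are equal to one set~$F$. We let $n=|V|$, and we let $W\geq1$ be an
integer bounding the absolute values of the weights.

A \emph{play} is an infinite path $\pi=v_0v_1\cdots$, and
$\pi_{\geq\ell}$ is its suffix $v_\ell v_{\ell+1}\cdots$. For a finite
path~$\rho$, the \emph{total-payoff} $\TP_i(\rho)$ is the sum of the
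weights $\omega_i$ of its edges. We let
$\cost_i(\pi)=\TP_i(v_0\cdots v_\ell)$ if $\ell$ is the first position
with $v_\ell\in F_i$, and $\cost_i(\pi)=+\infty$ if there is no such
position. A cycle $C$ is \emph{negative for $i$} if $\TP_i(C)<0$. When
paths are concatenated, their shared endpoint is written once.

A \emph{(pure) strategy} of player~$i$ maps each finite path ending in
$V_i$ to a successor of its last vertex. It is \emph{memoryless} if it
depends only on this vertex. A path \emph{conforms} to a strategy if it
follows the strategy wherever the latter prescribes a move. A profile
of strategies and an initial vertex $v_0$ determine a play, the
\emph{outcome}. The profile is a \emph{pure Nash equilibrium} from
$v_0$ if no player can lower his cost by changing only his own
strategy.

A \emph{mixed strategy} is a probability distribution over pure
strategies, and the players make their draws independently. Expected
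costs are taken in $[-\infty,+\infty]$, and are defined when the
positive or the negative part of the cost has finite expectation. A
mixed profile is a \emph{Nash equilibrium} if its expected costs are
defined, and no player can obtain a defined and smaller expected cost
by changing only his own mixed strategy.

The \emph{value} $\val_i(v)\in\Z\cup\{-\infty,+\infty\}$ is the
infimum, over the strategies $\sigma$ of player~$i$, of the supremum of
$\cost_i$ over the plays from $v$ that conform to~$\sigma$. We let
\[U_i=\{v\in V\mid \val_i(v)<+\infty\}.\]
This is the set of vertices from which $i$ \emph{can force his target}.
We say that he can force it from a cycle if the cycle meets~$U_i$.
Player~$i$ is \emph{active} at position $\ell$ of a play if none of
$v_0,\ldots,v_\ell$ is in $F_i$. He is \emph{committed} at this
position if he is active and $v_\ell\in U_i$.

\subsection{Negative cycles do not always prevent equilibria}

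We start with two games that violate the hypothesis
of~\cite{BDGHM16}. We write the weights of an edge as a vector of
$\Z^N$, and $e_i$ is the $i$-th unit vector. In all the games that we
construct, the common target is a single vertex $\target$ with a loop
of weight~$0$. The first game is an $N$-player variant
of~\cite[Example~3]{BDGHM16}.

\begin{example}\label{ex:ring}
  Let $N\geq2$, and read indices modulo~$N$. The \emph{ring} has
  vertices $r_1,\ldots,r_N$ and $\target$, and player~$i$ owns $r_i$.
  The edge $(r_i,r_{i+1})$ has weight $-e_{i+1}$, and the exit
  $(r_i,\target)$ has weight~$e_i$. From any vertex, player~$i$
  guarantees a cost of at most $0$ by exiting exactly when the previous
  edge was $(r_{i-1},r_i)$. The others keep his cost non-negative by
  exiting as soon as they can. Thus all values are~$0$. Yet there is no
  pure equilibrium from any $r_j$. If the outcome avoids $\target$,
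  every player gains by deviating. If it uses the exit of player~$i$,
  then $i$ pays $1$ for this edge, while he could have guaranteed $0$
  from that point on.
\end{example}

\begin{example}\label{ex:two}
  Player~1 owns a vertex $u$, and player~2 owns $v$ and $v'$. The edges
  $(u,v)$ and $(u,v')$ have weights $(-1,1)$ and $(1,-1)$, and the
  edges $(v,u)$ and $(v',u)$ have weight $(0,0)$. There is an exit to
  $\target$ of weight $(5,0)$ from $u$, and of weight $(0,5)$ from $v$
  and from~$v'$. Both players have total-payoffs that are unbounded
  from below. Player~1 needs memory to guarantee his value
  $\val_1(u)=-1$: he moves to $v$ up to six times, and then exits.
  Nevertheless, there is a pure equilibrium from~$u$, in which player~1
  always moves to $v$ and player~2 always exits.
\end{example}

The cycle of the ring is negative for all players, whereas no cycle of
Example~\ref{ex:two} is negative for both. We will see that the second
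game has a pure equilibrium whatever the weights of its exits.

\subsection{Coalition games}

We need three memoryless strategies in the zero-sum game between
player~$i$ and the coalition of the others, who move on
$V\setminus V_i$. The next lemma is essentially contained
in~\cite{BGHM17}. We include a proof, which treats finite values and
the value $-\infty$ together.

\begin{lemma}\label{lem:zero}
  Player~$i$ has memoryless strategies $a_i$ and $g_i$, and the
  coalition has a memoryless strategy $\tau_i$, with the following
  properties.
  \begin{enumerate}
  \item\label{z:attr} Every play from $U_i$ conforming to $a_i$ reaches
    $F_i$ within $n-1$ steps, and stays in $U_i$ until then.
  \item\label{z:pun} Every edge $(u,v)$ conforming to $\tau_i$ with
    $u\notin F_i$ satisfies $\val_i(u)\leq\omega_i(u,v)+\val_i(v)$.
    Every play from a vertex $v$ conforming to $\tau_i$ costs player~$i$
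    at least $\val_i(v)$.
  \item\label{z:edge} Every edge $(u,v)$ conforming to $g_i$ with
    $u\in U_i\setminus F_i$ satisfies
    $\omega_i(u,v)+\val_i(v)\leq\val_i(u)$. In particular $v\in U_i$.
  \item\label{z:cycle} Every cycle in $U_i\setminus F_i$ conforming to
    $g_i$ is negative for~$i$.
  \end{enumerate}
  Finite values have absolute value at most $(n-1)W$. The values and
  the three strategies can be computed in time polynomial in $n$ and
  $W$, using space polynomial in $n$ and $\log W$.
\end{lemma}
\begin{proof}
  Let $x_k(u)=0$ for all $k$ if $u\in F_i$. For $u\notin F_i$, let
  $x_0(u)=+\infty$ and
  \[x_{k+1}(u)=
    \begin{cases}
      \min_{(u,v)\in E}\big(\omega_i(u,v)+x_k(v)\big)&\text{if }u\in V_i,\\
      \max_{(u,v)\in E}\big(\omega_i(u,v)+x_k(v)\big)&\text{otherwise.}
    \end{cases}\]
  By induction, $x_k(u)$ is the least cost that $i$ can guarantee from
  $u$ while reaching $F_i$ within $k$ steps. The sequence is
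  non-increasing, and its limit $x$ satisfies $\val_i\leq x$. Since the
  graph is finite, $x$ is a fixed point of the recurrence. Below,
  strategies are arbitrary where we do not specify them.

  Let $\tau_i$ choose a successor attaining the maximum in the equation
  for~$x$. Then $x(u)\leq\omega_i(u,v)+x(v)$ on every edge conforming
  to $\tau_i$ with $u\notin F_i$. If a play from $v$ conforms to
  $\tau_i$ and reaches $F_i$, backward induction from its first visit
  to $F_i$ shows that it costs at least $x(v)$. Otherwise it costs
  $+\infty$. Hence $x=\val_i$, and item~\ref{z:pun} holds.

  The sets $\{v\mid x_k(v)<+\infty\}$ grow with $k$, and each is
  determined by the previous one. They are therefore equal to $U_i$ for
  $k\geq n-1$. Consider a vertex that enters these sets at step
  $k\geq1$. If it is owned by $i$, some successor entered earlier, and
  we let $a_i$ choose it. Otherwise all its successors entered earlier.
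  This gives item~\ref{z:attr}.

  Since the weights are integers, every large enough $K$ satisfies
  \begin{equation}\label{eq:K}
    \begin{aligned}
      &x_K(v)=x(v) &&\text{whenever $x(v)$ is finite,}\\
      &x_K(u)+W<x(v) &&\text{whenever $x(u)=-\infty$ and $x(v)$ is finite.}
    \end{aligned}
  \end{equation}
  Fix such a $K\geq n$, so that $x_K$ is finite on $U_i$. For
  $u\in U_i$, let $\theta(u)$ be the least $k$ with $x_k(u)=x_K(u)$. It
  is positive if $u\notin F_i$. If $u\in U_i\setminus F_i$ is owned by
  $i$, let $g_i(u)$ attain the minimum in the definition of
  $x_{\theta(u)}(u)$. Every edge $(u,v)$ conforming to $g_i$ with
  $u\in U_i\setminus F_i$ then satisfies
  \begin{equation}\label{eq:greedy}
    x_K(u)\;\geq\;\omega_i(u,v)+x_{\theta(u)-1}(v)\;\geq\;\omega_i(u,v)+x_K(v),
  \end{equation}
  and $\theta(v)<\theta(u)$ if both inequalities are equalities.
  Summing~\eqref{eq:greedy} along a cycle shows that its weight is at
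  most~$0$. Weight $0$ would make $\theta$ decrease all around the
  cycle, so item~\ref{z:cycle} holds. If $x(u)$ is finite,
  item~\ref{z:edge} follows from~\eqref{eq:greedy}, because
  $x_K(u)=x(u)$ and $x_K(v)\geq x(v)$. If $x(u)=-\infty$, then
  $x(v)\leq x_K(v)\leq x_K(u)+W$, so $x(v)=-\infty$ by~\eqref{eq:K},
  and item~\ref{z:edge} holds again.

  From a vertex $v$ of finite value, follow both $g_i$ and $\tau_i$.
  Until $F_i$ is reached, the inequalities of items~\ref{z:pun}
  and~\ref{z:edge} are equalities. A cycle would thus have weight $0$,
  contradicting item~\ref{z:cycle}. So $F_i$ is reached within $n-1$
  steps at cost $x(v)$, and $|x(v)|\leq(n-1)W$.

  It remains to bound~$K$. From $v\in U_i$, let player~$i$ follow $g_i$
  for $3n^2W+n$ steps and then follow~$a_i$. If $F_i$ is reached in the
  first phase, his cost is at most $x(v)$ by item~\ref{z:edge}.
  Otherwise the first phase splits into a simple path and at least
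  $3nW$ simple cycles, all negative for~$i$. His cost is then at most
  $2(n-1)W-3nW<-nW$. For $K=3n^2W+2n$ we get
  $x_K(v)\leq\max(x(v),-nW-1)$, which implies~\eqref{eq:K}. It is thus
  enough to run $K$ rounds of the recurrence, keeping the current
  vector and the successors used at the first and last decrease of each
  entry. The entries of $x_K$ below $-nW$ are those of value $-\infty$.
\end{proof}

\subsection{Outcomes of equilibria}

A play $\pi=v_0v_1\cdots$ is \emph{stable for $i$} if
$\cost_i(\pi_{\geq\ell})\leq\val_i(v_\ell)$ at every position $\ell$
where $i$ is active. The following characterisation is well known, see
\cite[Theorem~2]{BDGHM16} and the references given there.

\begin{lemma}\label{lem:stable}
  Let $\pi$ be a play.
  \begin{enumerate}
  \item\label{s:pun} Suppose that $\pi$ is stable for $i$. If a play
    $\pi'$ agrees with $\pi$ up to some position, and conforms to
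    $\tau_i$ from this position on, then $\cost_i(\pi')\geq\cost_i(\pi)$.
  \item\label{s:char} The play $\pi$ is the outcome of a pure Nash
    equilibrium if and only if it is stable for all players.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For the first item, let $\ell$ be the position in question. If $i$ is
  not active at $\ell$, the two costs are equal. Otherwise
  $\cost_i(\pi'_{\geq\ell})\geq\val_i(v_\ell)\geq\cost_i(\pi_{\geq\ell})$
  by Lemma~\ref{lem:zero}(\ref{z:pun}), and we add the weight of the
  common prefix.

  Suppose that $\pi$ is stable for all players. Let everybody follow
  $\pi$, and if player~$i$ is the first to leave it, let the others
  play $\tau_i$ forever. This is an equilibrium by the first item.
  Conversely, suppose that $i$ is active at $\ell$ and that
  $\cost_i(\pi_{\geq\ell})>\val_i(v_\ell)$. In any profile with outcome
  $\pi$, he gains by switching at position $\ell$ to a strategy that
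  guarantees less than $\cost_i(\pi_{\geq\ell})$ from $v_\ell$.
\end{proof}

The strategy $g_i$ need not reach the target. However, it gives a
stable play as soon as player~$i$ does not remain committed forever.

\begin{lemma}\label{lem:finite}
  Suppose that player~$i$ is committed at only finitely many positions
  of $\pi$, and that the edges taken at these positions conform to
  $g_i$. Then $\pi$ is stable for~$i$.
\end{lemma}
\begin{proof}
  Let $i$ be active at $\ell$. If $v_\ell\notin U_i$, there is nothing
  to check. Otherwise, by Lemma~\ref{lem:zero}(\ref{z:edge}), he
  remains committed as long as he is active. He therefore reaches
  $F_i$, say at position $h$ for the first time, and
  $\cost_i(\pi_{\geq h})=0=\val_i(v_h)$. Backward induction from $h$ to
  $\ell$ with Lemma~\ref{lem:zero}(\ref{z:edge}) gives
  $\cost_i(\pi_{\geq\ell})\leq\val_i(v_\ell)$.
\end{proof}

\section{Existence of equilibria}

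\subsection{Games without critical lassos}

A \emph{lasso} is a play $\rho C^\omega$, where $C$ is a simple cycle.
Let $I$ be the set of players who are committed at infinitely many of
its positions. These are the players who never reach their target along
the lasso, although they can force it from~$C$. The lasso is
\emph{critical} if
\begin{enumerate}[label=(\roman*)]
\item for every $i\in I$, the cycle $C$ lies in $U_i$ and is negative
  for~$i$; and
\item either $|I|\geq2$, or $I=\{i\}$ and $\val_i=-\infty$ on~$C$.
\end{enumerate}

\begin{theorem}\label{thm:pure}
  Let $G$ be a turn-based min-cost reachability game, with a common
  target or individual targets. If no critical lasso starts in $v_0$,
  then $G$ has a pure Nash equilibrium from $v_0$, which can be
  computed in time polynomial in $n$, $N$ and~$W$.
\end{theorem}

A critical lasso contains a cycle that is negative for some player, so
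this contains Theorem~1 of~\cite{BDGHM16}. The following consequences
are easier to apply.

\begin{corollary}\label{cor:pure}
  A game has a pure Nash equilibrium from every vertex in each of the
  following cases.
  \begin{enumerate}
  \item\label{c:two} No value is $-\infty$, and no simple cycle is
    negative for two distinct players.
  \item\label{c:one} The target $F$ is common, and each simple cycle
    avoiding $F$ from which some players can force the target is
    non-negative for at least one of them.
  \item\label{c:single} The target is common, and there is a player~$i$
    such that $U_i=V$ and $\TP_i$ is bounded from below on finite
    paths.
  \item\label{c:max} The target is common, $U_i=V$ for all $i$, and
    $\max_i\TP_i$ is bounded from below on finite paths.
  \end{enumerate}
\end{corollary}
\begin{proof}
  The first two hypotheses directly exclude critical lassos. Each of
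  the last two implies the second, as one sees by repeating a cycle.
\end{proof}

We turn to the proof of Theorem~\ref{thm:pure}. A \emph{configuration}
is a pair $(v,R)$, where $R$ is a set of players and $v\notin F_i$ for
all $i\in R$. The set $R$ records the active players. Thus the initial
configuration is $(v_0,\{i\mid v_0\notin F_i\})$, and an edge $(v,v')$
leads from $(v,R)$ to $(v',\{i\in R\mid v'\notin F_i\})$. The set of
committed players is $A(v,R)=\{i\in R\mid v\in U_i\}$.

Let $i$ be the owner of $v$ and let $A=A(v,R)$. The \emph{greedy move}
from $(v,R)$ goes
\begin{itemize}
\item to $g_i(v)$ if $i\in A$;
\item to $\tau_j(v)$, where $j=\min A$, if $i\notin A$ and $A\neq\emptyset$;
\item to a fixed successor of $v$ if $A=\emptyset$.
\end{itemize}

\begin{lemma}\label{lem:cycle}
  From any configuration, follow greedy moves until some configuration
  $y$ occurs for the second time. This takes at most $n(N+1)$ moves.
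  Let $C$ be the path between the two occurrences, and let $A=A(y)$.
  Then:
  \begin{enumerate}
  \item $C$ is a simple cycle, and the set of committed players is $A$
    all along it;
  \item for every $i\in A$, the cycle $C$ lies in $U_i\setminus F_i$
    and is negative for~$i$;
  \item if $A=\{i\}$, then $\val_i=-\infty$ on~$C$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The set of active players can only shrink. It thus takes at most
  $N+1$ values, which gives the bound, and it is constant along $C$,
  which shows that $C$ is simple. By
  Lemma~\ref{lem:zero}(\ref{z:edge}), a committed player is still
  committed after a greedy move, unless he reaches his target. So the
  set of committed players can only grow along $C$, and it is constant.
  For $i\in A$, the cycle therefore lies in $U_i\setminus F_i$ and
  conforms to $g_i$. It is negative for $i$ by
  Lemma~\ref{lem:zero}(\ref{z:cycle}).

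  If $A=\{i\}$, then $C$ also conforms to $\tau_i$. Hence
  $\val_i(u)=\omega_i(u,v)+\val_i(v)$ on each of its edges. If one of
  these values were finite, they all would be, and we would get
  $\TP_i(C)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
  Follow greedy moves forever from the initial configuration. By
  Lemma~\ref{lem:cycle}, this gives a lasso $\pi=\rho C^\omega$ with
  $I=A$, and it is critical unless $A=\emptyset$. So $A=\emptyset$, and
  every player is committed at only finitely many positions. By
  Lemma~\ref{lem:finite}, $\pi$ is stable for all players. By
  Lemma~\ref{lem:stable}, it is the outcome of an equilibrium, which is
  described by $\rho$, $C$ and the strategies $\tau_i$. The time bound
  follows from Lemmas~\ref{lem:zero} and~\ref{lem:cycle}.
\end{proof}

\subsection{Every excluded cycle can prevent pure equilibria}

In a critical lasso, each player $i\in I$ owns a vertex of $C$, since
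otherwise the coalition could keep the play on $C$ and away from $F_i$.
We now show that every such pair $(C,I)$ occurs in a game without pure
equilibria, and with no other simple cycle outside the target.

Let $C$ be a simple cycle with $m$ vertices, with arbitrary owners, and
with weights bounded by $W_C$ in absolute value. Let $I$ be a non-empty
set of players such that each $i\in I$ owns a vertex of $C$, and $C$ is
negative for each $i\in I$. The game $G(C,I)$ consists of $C$, the
common target $\target$, and an exit $(v,\target)$ for each vertex $v$
of $C$ owned by a player of $I$. This exit has weight $L=mW_C+1$ for
the owner of $v$, and weight $0$ for the others.

\begin{proposition}\label{prop:sharp}
  In $G(C,I)$, the players who can force the target from $C$ are those
  of $I$, and no value is $-\infty$ if $|I|\geq2$. Every mixed Nash
  equilibrium from a vertex of $C$ gives expected cost $-\infty$ to
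  some player. In particular, there is no pure one.
\end{proposition}
\begin{proof}
  A player outside $I$ has no exit, so the others can keep the play
  on~$C$. Let $i\in I$. Consider the strategy $\sigma_i$ that stays on
  $C$ until he is at one of his vertices with a total-payoff of at most
  $-L$, and then exits. As $C$ is negative for $i$, this happens unless
  another player exits first. Every finite path along $C$ has
  $\TP_i\leq mW_C$. Hence $\sigma_i$ guarantees a cost of at most $L-1$
  from every vertex of~$C$. If $|I|\geq2$, the coalition against $i$
  can end the game within $m$ steps, so his values are finite.

  In an equilibrium, the players of $I$ have expected cost at most
  $L-1$, so $\target$ is reached almost surely. Thus some $i\in I$
  takes an exit with positive probability. Modify each of his pure
  strategies so that, when it would first exit, it starts $\sigma_i$
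  afresh instead. This lowers his cost by at least $1$ on the event
  that he was to exit, and leaves it unchanged otherwise. If his
  expected cost were finite, the deviation would be profitable. So it
  is $-\infty$.
\end{proof}

This gives an exact criterion when the exits are not known in advance.
Let $H$ be a finite directed graph with owners and integer weight
vectors. An \emph{exit game over $H$} is obtained from a subgraph of
$H$ by adding the common target $\target$ and, from every vertex, an
edge to $\target$ with arbitrary integer weights.

\begin{corollary}
  All exit games over $H$ have a pure Nash equilibrium from every
  vertex if and only if each simple cycle of $H$ is non-negative for at
  least one player who owns a vertex on it.
\end{corollary}
\begin{proof}
  In an exit game, the owner of a vertex can force the target from it,
  so the condition is sufficient by
  Corollary~\ref{cor:pure}(\ref{c:one}). If a simple cycle $C$ is
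  negative for the whole set $I$ of its owners, then $G(C,I)$ is an
  exit game over $H$, and Proposition~\ref{prop:sharp} applies.
\end{proof}

\subsection{Arbitrary weights}

Proposition~\ref{prop:sharp} shows that a theorem valid for all weights
must allow both randomisation and the expected cost $-\infty$. Nothing
more is needed, and one random integer is enough.

\begin{theorem}\label{thm:mixed}
  Every turn-based min-cost reachability game, with a common target or
  individual targets, has a Nash equilibrium from every vertex in which
  at most one player randomises, and in which expected costs may be
  infinite. More precisely, one can compute, in time polynomial in $n$,
  $N$ and $W$, a finite description of an equilibrium that is either
  pure or of the following form:
  \begin{enumerate}
  \item one player $p$ draws an integer $k\geq1$ with probability
    $\frac1{k(k+1)}$ and follows a pure strategy $\sigma_p^k$, while
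    the others use pure strategies;
  \item player $p$ has expected cost $-\infty$;
  \item every other player has expected cost $-\infty$, or plays a best
    response for every value of~$k$.
  \end{enumerate}
\end{theorem}

To prove this theorem, we let the committed players repeat a greedy
cycle many times and then head for their targets. Two points need care.
The cycle may be costly for players who become committed later, so
later cycles must be repeated more often. Also, the random choice must
be left to a player who gets $-\infty$, since any other player might
prefer one value of $k$ to another.

For a set $S$ of players, an \emph{$S$-move} is defined like a greedy
move, except that a committed owner $i\in S$ uses $a_i$ instead of
$g_i$. We build paths $\rho_j$, cycles $C_j$, configurations $y_j$ and
sets $A_j=A(y_j)$ as follows.
\begin{itemize}
\item Apply Lemma~\ref{lem:cycle} from the initial configuration. This
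  gives $y_1$ and $C_1$, and $\rho_1$ is the path followed up to the
  first occurrence of $y_1$.
\item If $A_j=\emptyset$, stop. Otherwise, follow $A_j$-moves from
  $y_j$ until no player of $A_j$ is active. This takes at most $n-1$
  moves by Lemma~\ref{lem:zero}(\ref{z:attr}). Then apply
  Lemma~\ref{lem:cycle} to get $y_{j+1}$ and $C_{j+1}$. Let
  $\rho_{j+1}$ be the whole path followed from $y_j$ to the first
  occurrence of $y_{j+1}$.
\end{itemize}
The sets $A_j$ are pairwise disjoint, so the process stops with
$A_{m+1}=\emptyset$ for some $m\leq N$. If $m=0$, the proof of
Theorem~\ref{thm:pure} gives a pure equilibrium. Assume that $m\geq1$.
Let $B=A_1\cup\cdots\cup A_m$ and $M=nW+1$, and for $k\geq1$ let
\[\pi_k=\rho_1\,C_1^{\,k}\;\rho_2\,C_2^{\,kM}\cdots
  \rho_m\,C_m^{\,kM^{m-1}}\;\rho_{m+1}\,C_{m+1}^{\,\omega}.\]

\begin{lemma}\label{lem:family}
  The plays $\pi_k$ have the following properties.
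  \begin{enumerate}
  \item\label{f:cost} For each player $i$, the map
    $k\mapsto\cost_i(\pi_k)$ is affine or identically $+\infty$. If
    $i\in B$, it is affine with slope at most $-1$.
  \item\label{f:stable} Each $\pi_k$ is stable for every player
    $i\notin B$.
  \item\label{f:branch} There is a player $p\in A_1$ such that the
    longest common prefix of $\pi_k$ and $\pi_{k'}$ ends in $V_p$
    whenever $k\neq k'$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Each $C_j$ leads from the configuration $y_j$ back to itself. So the
  configurations met along each factor of $\pi_k$ are those met during
  the construction. In particular, a player either never reaches his
  target, or first reaches it at a place of some $\rho_j$ that does not
  depend on~$k$. His cost is thus identically $+\infty$ or affine in~$k$.
  A player $i\in A_j$ first reaches his target in $\rho_{j+1}$. We have
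  $\TP_i(C_j)\leq-1$ by Lemma~\ref{lem:cycle}, and
  $\TP_i(C_l)\leq nW=M-1$ for all~$l$. His slope is therefore
  \[\sum_{l=1}^{j}M^{l-1}\,\TP_i(C_l)\;\leq\;(M-1)\sum_{l=1}^{j-1}M^{l-1}-M^{j-1}\;=\;-1 .\]

  A player $i\notin B$ follows $g_i$ whenever he is committed, both in
  greedy moves and in $A_j$-moves. He is not committed along $C_{m+1}$.
  So item~\ref{f:stable} follows from Lemma~\ref{lem:finite}.

  Finally, $\rho_2$ visits the targets of the players of $A_1$, and
  $C_1$ does not. Hence $\rho_2$ is not a prefix of $C_1^\omega$. Let
  their longest common prefix have $d$ edges and end in the vertex~$u$.
  Both paths start from the configuration $y_1$, and the players of
  $A_1$ are still active after these $d$ edges. The two paths thus
  continue from the same configuration, one by an $A_1$-move and the
  other by a greedy move. These moves differ, so the owner $p$ of $u$
  belongs to $A_1$. Now $\pi_k$ follows $\rho_1C_1^\omega$ for exactly
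  $|\rho_1|+k|C_1|+d$ edges, where $|\cdot|$ counts edges, and leaves it
  at~$u$. This number is strictly increasing in $k$, which proves
  item~\ref{f:branch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
  Let $T$ be the set of finite prefixes of the plays $\pi_k$. By
  Lemma~\ref{lem:family}(\ref{f:branch}), a path of $T$ that ends
  outside $V_p$ has a unique one-edge extension in~$T$. On such a path,
  the owner of the last vertex chooses this extension. The strategy
  $\sigma_p^k$ follows $\pi_k$ on the prefixes of $\pi_k$. On a path
  from $v_0$ that is not in $T$, let $i$ own the last vertex of its
  longest prefix in $T$. All players other than $i$ then play $\tau_i$,
  and this includes $\sigma^k_p$ for every $k$ if $i\neq p$. All
  remaining choices are arbitrary. Only the strategy of $p$ depends on
  $k$, and the outcome for the draw $k$ is $\pi_k$.

  We have $\sum_{k\geq1}\frac1{k(k+1)}=1$ and
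  $\sum_{k\geq1}\frac k{k(k+1)}=+\infty$. By
  Lemma~\ref{lem:family}(\ref{f:cost}), all expected costs are defined,
  and those of the players of $B$ are $-\infty$. These players, $p$
  among them, cannot do better.

  Let $i\notin B$. Fix $k$ and any pure strategy of $i$, and let $\pi'$
  be the resulting outcome. If $\pi'\neq\pi_k$, then $\pi'$ leaves
  $\pi_k$ at a vertex of $V_i$. Since $i\neq p$, it leaves $T$ at the
  same time, and it conforms to $\tau_i$ from that vertex on. By
  Lemma~\ref{lem:family}(\ref{f:stable}) and
  Lemma~\ref{lem:stable}(\ref{s:pun}),
  $\cost_i(\pi')\geq\cost_i(\pi_k)$. So $i$ plays a best response for
  every $k$, and no mixed deviation lowers his expected cost.

  The profile is described by the paths $\rho_j$, the cycles $C_j$ and
  the strategies $\tau_i$. The time bound follows from
  Lemmas~\ref{lem:zero} and~\ref{lem:cycle}.
\end{proof}

\section{Deciding the existence of pure equilibria}

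A particular game may have both a critical lasso and a pure
equilibrium. For example, if all exits of the ring are given weight
$0$, then exiting everywhere is an equilibrium. We now give an exact
criterion for \emph{stoppable} games, i.e.\ games with $U_i=V$ for all
players~$i$. Both examples of Section~2 are stoppable.

\begin{theorem}\label{thm:decide}
  Deciding whether a stoppable turn-based min-cost reachability game
  has a pure Nash equilibrium from a given vertex is
  \begin{enumerate}
  \item EXPSPACE-complete, with weights in unary or in binary;
  \item PSPACE-complete for each fixed $N\geq2$, with weights in binary;
  \item in polynomial time for each fixed $N$, with weights in unary.
  \end{enumerate}
  The lower bounds hold for games with a common target in which all
  values are~$0$.
\end{theorem}

A \emph{vector addition system with states} of dimension $d$, or
$d$-VASS, has a finite set $Q$ of states and a finite set of
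transitions $(q,z,q')\in Q\times\Z^d\times Q$. A \emph{run} is a path
of transitions such that the sum of the vectors along each prefix is
non-negative in every coordinate. We use the \emph{coverability}
problem in the following form: given states $\qin$ and $\qf$, is there
a run from $\qin$ to $\qf$? The usual form, with an initial and a final
vector, reduces to this one by adding a first and a last transition. We
rely on the following results.
\begin{enumerate}[label=(V\arabic*)]
\item\label{v:up} Let
  $s=|Q|+\sum_{(q,z,q')}\max(1,\|z\|_\infty)$. If there is a run from
  $\qin$ to $\qf$, then there is one of length at most $s^{2^{O(d)}}$.
  This is \cite[Theorem~3.3]{KMSSW23}, which sharpens the bound of
  Rackoff~\cite{Rac78}.
\item\label{v:low} Coverability is EXPSPACE-hard with vectors in
  unary~\cite{Lip76}. It is PSPACE-hard for $d=2$, and hence for each
  fixed $d\geq2$, with vectors in binary~\cite{BFGHM15}.
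\end{enumerate}

\subsection{From games to vector addition systems}

Stability is a condition on suffixes, so we read plays backwards.
Counter $i$ stores the difference between the value of player~$i$ and
the cost that he still has to pay.

Let $G$ be stoppable. A configuration $(v,R)$ is \emph{regular} if
$\val_i(v)$ is finite for all $i\in R$. The $N$-VASS $\mathcal V_G$ has
as states the regular configurations and a fresh state $\qin$. Its
transitions are:
\begin{itemize}
\item $(\qin,0,(v,\emptyset))$ for each $v\in V$;
\item $((v,R'),z,(u,R))$ for each edge $(u,v)$ leading from a regular
  configuration $(u,R)$ with $R\neq\emptyset$ to a regular
  configuration $(v,R')$, where
  \[z_i=\begin{cases}\val_i(u)-\omega_i(u,v)-\val_i(v)&\text{if }i\in R,\\
      0&\text{otherwise.}\end{cases}\]
\end{itemize}
These entries are finite, because $\val_i(v)=0$ for $i\in R\setminus R'$.

\begin{proposition}\label{prop:toVASS}
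  A stoppable game $G$ has a pure Nash equilibrium from $v_0$ if and
  only if the initial configuration is regular and $\mathcal V_G$ has a
  run from $\qin$ to it.
\end{proposition}
\begin{proof}
  Consider a play that is stable for all players. As no value is
  $+\infty$, every player reaches his target. As no cost is $-\infty$,
  all its configurations are regular. By Lemma~\ref{lem:stable}, we may
  thus restrict ourselves to plays $\pi$ from $v_0$ that go through
  regular configurations up to a first position $h$ with no active
  player. Their prefixes $v_0\cdots v_h$, reversed and preceded by
  $\qin$, correspond exactly to the paths of $\mathcal V_G$ from $\qin$
  to the initial configuration.

  For $\ell\leq h$, add up the vectors associated with the edges of
  $v_\ell\cdots v_h$. If $i$ is not active at $\ell$, coordinate $i$ of
  the sum is $0$. Otherwise it telescopes to
  $\val_i(v_\ell)-\cost_i(\pi_{\geq\ell})$. So $\pi$ is stable for all
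  players if and only if the corresponding path is a run.
\end{proof}

\subsection{From vector addition systems to games}

For the converse, we need to fix all values at $0$ without creating
unwanted equilibria. The ring of Example~\ref{ex:ring} does this:
moving to it guarantees cost $0$, but no equilibrium outcome enters it.

Let $\mathcal V$ be an $N$-VASS with $N\geq2$, and with states $\qin$
and $\qf$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, and we read
players modulo $N$. The game $G_{\mathcal V}$ consists of the ring,
with its common target $\target$, and of the following vertices and
edges.
\begin{itemize}
\item Each state of $\mathcal V$ is a vertex owned by player~1.
\item Each transition $\delta=(q,z,q')$ gives vertices $(\delta,i)$
  owned by $i$, for $1\leq i\leq N$, and a path
  \[q'\to(\delta,1)\to(\delta,2)\to\cdots\to(\delta,N)\to q,\]
  called the \emph{block} of $\delta$. Its first edge has weight $0$,
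  and its edge leaving $(\delta,i)$ has weight
  $z_i^-\,e_i-z_{i+1}^+\,e_{i+1}$.
\item There is an edge of weight $0$ from each of these vertices to
  $r_1$, and from $\qin$ to $\target$.
\end{itemize}
The block of $\delta$ has total weight $-z$, and each coordinate is
non-zero on at most one of its edges.

\begin{proposition}\label{prop:fromVASS}
  All values of $G_{\mathcal V}$ are $0$. This game has a pure Nash
  equilibrium from $\qf$ if and only if $\mathcal V$ has a run from
  $\qin$ to $\qf$.
\end{proposition}
\begin{proof}
  In the whole game, $\omega_i\geq0$ on the edges leaving a vertex of
  player~$i$, and $\omega_i\leq0$ on all other edges. Outside the ring,
  let player~$i$ move to $r_1$ as soon as he can. Inside it, let him
  play as in Example~\ref{ex:ring}. Every block contains a vertex of
  $i$, so the play reaches $\target$ or the ring, and his total-payoff
  is then at most $0$. Hence $\val_i\leq0$. Conversely, let the
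  coalition move to $r_1$ outside the ring and exit inside it. These
  edges have $\omega_i=0$, so $\val_i\geq0$.

  By Lemma~\ref{lem:stable}, a play is therefore an equilibrium outcome
  if and only if it reaches $\target$ and, from each position, the
  weight remaining until $\target$ is at most $0$ in every coordinate.
  Such a play cannot use an exit $(r_i,\target)$, whose weight is
  $e_i$. So it never enters the ring. If it starts in $\qf$, it
  consists of the blocks of some transitions
  $\delta_h,\ldots,\delta_1$, followed by the edge $(\qin,\target)$,
  where $\delta_1\cdots\delta_h$ is a path of $\mathcal V$ from $\qin$
  to~$\qf$.

  Consider any play of this form. At the start of the block of
  $\delta_j$, the remaining weight is minus the sum of the vectors of
  $\delta_1,\ldots,\delta_j$. Inside a block, each coordinate of the
  remaining weight equals its value at one of the two ends of the
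  block. So the play is an equilibrium outcome if and only if
  $\delta_1\cdots\delta_h$ is a run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
  The game $G_{\mathcal V}$ is stoppable and is built in polynomial
  time. The lower bounds thus follow from
  Proposition~\ref{prop:fromVASS} and~\ref{v:low}.

  For the upper bounds, we compute the values with
  Lemma~\ref{lem:zero}. This takes polynomial space, and polynomial
  time for unary weights. The system $\mathcal V_G$ has at most
  $n2^N+1$ states and $n^22^N+n$ transitions, and its entries are
  bounded by $2nW$ in absolute value. So $s\leq2^{O(N)}(nW)^{O(1)}$. By
  Proposition~\ref{prop:toVASS} and~\ref{v:up}, it is enough to look
  for a run whose length and counters are at most $s^{2^{O(N)}}$. Such
  a run can be guessed step by step, storing only the current state,
  the counters and the number of steps, in $2^{O(N)}\log s$ bits. By
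  Savitch's theorem, the problem is in EXPSPACE, and in PSPACE for
  fixed~$N$. For fixed $N$ and unary weights, there are polynomially
  many pairs of a state and a vector of counters within the bound, and
  a graph search decides the problem in polynomial time.
\end{proof}

The length of outcomes also separates the two situations. With a common
target, the equilibrium of Theorem~\ref{thm:pure} reaches the target
along a simple path, if it reaches it at all. In contrast, the systems
of~\cite{Lip76} include positive instances whose runs from $\qin$ to
$\qf$ all have length doubly exponential in the dimension, and the same
then holds for the equilibrium outcomes of $G_{\mathcal V}$. The upper
bounds of Theorem~\ref{thm:decide} are restricted to stoppable games,
since counter $i$ is undefined where $\val_i=+\infty$.
Theorems~\ref{thm:pure} and~\ref{thm:mixed} do not need this
restriction.

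\end{document}
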